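# A Sharp Identifiability Threshold for Overcomplete Sparse Gaussian ICA and Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a sparse $p\times m$ mixing matrix $A$ can be recovered from the covariance $AA^\top+\Psi$. The support of $A$, the number $m$ of sources, and the diagonal noise covariance $\Psi$ are all unknown, and every source may be Gaussian. Each entry of $A$ is nonzero independently with probability $\theta\gg(\log p)/p$, and the nonzero values are generic. We prove that recovery has a sharp threshold at $\theta^*=1-m/(2p)$ for $m\le p$ and at $\theta^*=p/(2m)$ for $m\ge p$. Below it, $A$ is the unique sparsest explanation of the covariance, up to the order and signs of its columns. Above it, recovery is impossible even when the support and the noise are revealed. Thus $(1-\varepsilon)p^2/(2k)$ Gaussian sources with about $k\le p/2$ loadings each are identifiable, whereas the previous guarantee for this model covers $O(p^2/k^2)$ sources. The proof shows that competing sparse supports must define the same covariance variety, and then reads the columns of $A$ from a tangent space. It also yields a consistent penalized-likelihood estimator of the support and the number of sources.

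## 1 Introduction

Independent component analysis (ICA) and factor analysis explain observed variables as linear combinations of latent sources. With Gaussian sources, the data reveal the mixing matrix $A$ only through $AA^\top$, which is unchanged by rotations. The classical remedy is to prefer a sparse $A$ (Thurstone, 1947). How many sources, and how many nonzero loadings, can this remedy tolerate when the positions of the zeros are unknown?

Existing results cover parts of this question. Abrahamsen and Rigollet (2018) introduced sparse Gaussian ICA with Bernoulli supports and gave an efficient algorithm for densities $\theta=O(m^{-1/2})$. Ng et al. (2023) treat square matrices that can be permuted to triangular form. Sturma et al. (2025) give criteria for factor models with known support. Identifiability results for unstructured overcomplete ICA permit at most one Gaussian source (Wang and Seigal, 2024).

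These results leave a polynomial gap. For a square matrix, the random-support guarantee allows $O(\sqrt p)$ loadings per source, while counting parameters only excludes more than $p/2$. In between, a typical covariance entry mixes many sources. For $m>p$, even the dimension of the model is not evident. To our knowledge, the location of the threshold has remained open.

We close the gap using an idea that Khorasani et al. (2026), building on Ghassami et al. (2020), develop for cyclic causal models. A candidate graph that explains one generic covariance has a covariance variety containing the true variety. If its dimension is no larger, irreducibility forces the two varieties to coincide. They obtain recovery up to quasi-equivalence under a structural-minimality assumption. For sparse ICA, we prove the required dimension statement and show that equal varieties force equal mixing matrices.

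We establish three results.

- We give a deterministic condition under which a generic mixing matrix is the unique sparsest explanation of its covariance. Competitors may have any number of columns (Section 3).
- We show that random supports satisfy this condition all the way to the parameter count, for every ratio $m/p$ (Sections 4.1 and 4.2).
- We deduce that penalized likelihood consistently selects the exact support and number of sources (Section 4.3).

Appendix A contains the proofs, and Appendix B discusses earlier work and the origins of our tools.

## 2 Problem Setting

### 2.1 Notation and conventions

A *pattern* is a set $S\subseteq[p]\times[m]$, also viewed as a bipartite graph between rows and columns. We write $S_i$ for the set of rows in column $i$ and $\mathrm{pa}(l)$ for the set of columns containing row $l$. The pattern $S-l$ is obtained by deleting row $l$. The spaces $\mathbb R^S$ and $\mathbb C^S$ consist of the matrices that vanish outside $S$.

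The columns of $A$ are $a_1,\dots,a_m$, and $\|A\|_0$ counts its nonzero entries. The standard basis vectors are $e_l$, and $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. We call $A\in\mathbb R^S$ *generic* if its entries on $S$ are algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density, including the Gaussian one. "With high probability" means with probability tending to one as $p\to\infty$.

### 2.2 Sparse mixing with unknown support

We observe $X=AZ+W$. The sources $Z\in\mathbb R^m$ have identity covariance. The noise $W$ is uncorrelated with $Z$ and has an arbitrary diagonal covariance $\Psi\succeq0$. Hence
$$\Sigma=AA^\top+\Psi,\qquad \mathrm{off}(\Sigma)=\phi(A):=\mathrm{off}(AA^\top).$$
Noiseless ICA is the case $\Psi=0$. A column with fewer than two nonzero entries can be absorbed into the noise, so we exclude such columns from competitors.

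**Definition 1 (Identifiable pattern).** A pattern $S$ is *identifiable* if the following holds for every generic $A\in\mathbb R^S$. Let $B$ be a complex matrix with $p$ rows and any number of columns, each having at least two nonzero entries. If $\phi(B)=\phi(A)$ and $\|B\|_0\le|S|$, then $B$ equals $A$ up to the order and signs of its columns.

For an identifiable pattern, the sparsest factorization of $\Sigma$ therefore recovers $m$, $S$, $A$, and $\Psi$.

## 3 Covariance Varieties and Identification

### 3.1 Covariance varieties

Let $V(S)$ be the Zariski closure of $\phi(\mathbb C^S)$. The differential of $\phi$ at $A$ is
$$D_A(U)=\mathrm{off}(UA^\top+AU^\top).$$
We call $S$ *nondefective* if $D_A$ is injective on $\mathbb C^S$ for some $A\in\mathbb C^S$. Injectivity then holds at every generic $A$, since it is witnessed by a nonzero minor with integer coefficients. Deleting columns preserves nondefectivity.

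**Proposition 2 (Geometry at a generic point).** *Let $A\in\mathbb R^S$ be generic, and let $T$ be any pattern with $p$ rows.*

*(a) The variety $V(S)$ is irreducible. Its tangent space at $\phi(A)$ is $D_A(\mathbb C^S)$ and has dimension $\dim V(S)\le|S|$.*

*(b) Suppose $S$ is nondefective, $\phi(A)\in V(T)$, and $|T|\le|S|$. Then $V(T)=V(S)$, and $\phi(A)=\phi(B)$ for some $B\in\mathbb C^T$.*

Part (b) adapts the faithfulness-and-minimality argument of Khorasani et al. (2026). The proof is in Appendix A.1.

### 3.2 From equal varieties to equal matrices

A set $I$ of columns *splits* a row if that row belongs to some, but not all, of the sets $S_i$ with $i\in I$.

**Definition 3 (Separated pattern).** A pattern is *separated* if every column has at least three entries and the following holds for all rows $l\ne l'$. Every $I\subseteq\mathrm{pa}(l)\cup\mathrm{pa}(l')$ with $|I|\ge2$ splits at least $|I|+2$ rows.

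**Theorem 4 (Identification criterion).** *If $S$ is separated and $S-l$ is nondefective for every row $l$, then $S$ is identifiable.*

The proof is in Appendix A.2. It shows that the tangent space determines, for each row $l$, the span of $e_l$ and the columns that load on $l$. Intersecting these spans isolates single columns.

## 4 The Threshold and Its Consequences

### 4.1 Sharp threshold for random supports

Let $S$ contain each element of $[p]\times[m]$ independently with probability $\theta$. Both $m$ and $\theta$ may depend on $p$. Put $k=\theta p$, $\gamma=m/p$, and
$$\theta^*=\theta^*(\gamma)=\begin{cases}1-\gamma/2,&\gamma\le1,\\ 1/(2\gamma),&\gamma\ge1.\end{cases}$$

**Theorem 5 (Identifiability threshold).** *Fix $\varepsilon\in(0,1)$ and suppose $k/\log p\to\infty$.*

*(a) If $\theta\le(1-\varepsilon)\theta^*$, then $S$ is identifiable with high probability.*

*(b) If $\theta\ge(1+\varepsilon)\theta^*$, then with high probability every generic $A\in\mathbb R^S$ admits a continuum of real matrices $B$ with support $S$ and $BB^\top=AA^\top$.*

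For square matrices the critical density is $1/2$, and with twice as many sources as observed variables it is $1/4$. A logarithmic lower bound on $k$ is needed when $m$ grows polynomially in $p$, since otherwise some columns are empty. The proof is in Appendix A.6.

### 4.2 Nondefectivity up to the parameter count

The main step verifies the second hypothesis of Theorem 4.

**Proposition 6 (Nondefectivity).** *Under the assumptions of Theorem 5(a), with high probability $S-l$ is nondefective for every row $l$.*

The difficulty is that $S$ constrains both the point $A$ and the direction $U$. For small $k$, we use a walk expansion with random phases (Appendix A.4). For large $k$, we support $A$ on a thin subgraph of $S$, leaving the rest of $S$ random (Appendix A.5). The next lemma handles that random remainder without losing a constant factor.

**Lemma 7 (Random coordinates of an incoherent matrix).** *Fix $\eta,\nu\in(0,1)$, and let $N$ be sufficiently large in terms of $\eta$ and $\nu$. Let $K$ be a real symmetric $N\times N$ matrix and $\kappa>0$, with*
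$$0\preceq K\preceq I,\qquad K_{xx}\ge\kappa,\qquad |K_{xy}|\le\kappa N^{-\nu}\quad(x\ne y).$$
*Let $R$ contain each index independently with probability at most $(1-\eta)\kappa$. With probability at least $1-N^{-3}$, no nonzero vector of $\ker K$ is supported on $R$.*

The proof is in Appendix A.3.

### 4.3 Consistent structure selection

Fix a bound $L\ge m$. The candidates are the patterns $T$ with at most $L$ columns, each having at least two entries. Let $\widehat\Sigma_n$ be the sample covariance of $n$ independent draws from $\mathcal N(0,\Sigma)$. Define
$$\delta_n(T)=\inf_{B\in\mathbb R^T,\ \Psi'\succ0\text{ diagonal}}\mathrm{KL}\big(\mathcal N(0,\widehat\Sigma_n)\,\|\,\mathcal N(0,BB^\top+\Psi')\big).$$

**Corollary 8 (Exact selection).** *Let $S$ be nondefective and identifiable, with at least two entries per column. Let $A$ be generic and $\Psi\succ0$. If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then, with probability tending to one as $n\to\infty$, every minimizer of $n\delta_n(T)+\lambda_n|T|$ equals $S$ up to column order.*

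The hypotheses on $S$ hold with high probability in the setting of Theorem 5(a). The proof is in Appendix A.7.

## 5 Conclusion

For random supports with $k\gg\log p$, sparsity identifies a Gaussian mixing model asymptotically whenever the parameter count permits it. Not knowing the support, the noise variances, or the number of sources does not move the threshold. The result is information-theoretic. We give neither a polynomial-time algorithm nor a finite-sample rate, and we do not describe the critical window.

## A Proofs

### A.1 Proof of Proposition 2

The variety $V(S)$ is the closure of the image of a vector space under a polynomial map with rational coefficients. It is therefore irreducible and defined over $\mathbb Q$.

Suppose a rational polynomial $f$ vanishes at $\phi(A)$. By genericity, $f\circ\phi$ vanishes identically on $\mathbb C^S$. Hence
$$\text{every variety defined over }\mathbb Q\text{ that contains }\phi(A)\text{ contains }V(S).\tag{1}$$
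In particular, $\phi(A)$ is not in the singular locus of $V(S)$. The differential has maximal rank at $A$, and in characteristic zero that rank equals $\dim V(S)$. Its image is thus the whole tangent space. This proves (a).

For (b), statement (1) gives $V(S)\subseteq V(T)$, so
$$|S|=\dim V(S)\le\dim V(T)\le|T|\le|S|.$$
Irreducibility gives $V(S)=V(T)$. By Chevalley's theorem, $V(T)\setminus\phi(\mathbb C^T)$ lies in a proper subvariety defined over $\mathbb Q$. By (1), that subvariety does not contain $\phi(A)$. ∎

### A.2 Proof of Theorem 4

Fix a generic $A\in\mathbb R^S$.

**1. Independent columns.** Fix rows $l\ne l'$. By separation, every nonempty $I\subseteq\mathrm{pa}(l)\cup\mathrm{pa}(l')$ covers at least $|I|$ rows other than $l$ and $l'$. Hall's theorem matches these columns to distinct such rows, and the corresponding minor of $A$ is nonzero by genericity. Therefore
$$e_l,\ e_{l'},\ \text{and } a_i\ \big(i\in\mathrm{pa}(l)\cup\mathrm{pa}(l')\big)\ \text{ are linearly independent.}\tag{2}$$

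**2. Tangent vectors supported on one row and column.** Suppose
$$D_A(U)=\mathrm{off}(e_lb^\top+be_l^\top),\qquad U\in\mathbb C^S.$$
Deleting row and column $l$ makes the right side zero. Since $S-l$ is nondefective, $U=e_lc^\top$ for some $c$ supported on $\mathrm{pa}(l)$. Comparing row $l$ of the two sides gives $b-Ac\in\mathbb Ce_l$. Thus
$$b\in W_l:=\mathrm{span}\big(\{e_l\}\cup\{a_i:i\in\mathrm{pa}(l)\}\big).$$
When $b=0$, statement (2) forces $c=0$. Hence $S$ itself is nondefective.

**3. Locating a competing column.** Let $B$ be as in Definition 1, with support $T$. Proposition 2(b) gives $V(T)=V(S)$.

Let $b$ be a column of $B$, and let $l\in\mathrm{supp}(b)$. Varying that entry of $B$ produces a curve in $V(T)=V(S)$ through $\phi(A)$. Its velocity is $\mathrm{off}(e_lb^\top+be_l^\top)$. Proposition 2(a) and Step 2 now give $b\in W_l$.

Fix one such $l$ and expand $b$ in the stated basis of $W_l$. There is at least one other $l'\in\mathrm{supp}(b)$. For each such $l'$, statement (2) shows that the expansion uses only vectors $a_i$ with $i\in\mathrm{pa}(l)\cap\mathrm{pa}(l')$. Consequently,
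$$b=\sum_{i\in I}c_ia_i,\qquad c_i\ne0,\qquad \mathrm{supp}(b)\subseteq\bigcap_{i\in I}S_i.$$

**4. Only one column occurs.** Suppose $|I|\ge2$. Then $b$ vanishes on each of the $s\ge|I|+2$ rows split by $I$. In each such row, one nonzero entry of $A$ is a rational function of the other entries of that row and the $|I|-1$ ratios of the $c_i$. The entries of $A$ therefore have transcendence degree at most $|S|-s+|I|-1<|S|$. This contradicts genericity, so every column of $B$ is a multiple of a column of $A$.

**5. Multiplicities and scales.** We can now write $BB^\top=\sum_i\tau_ia_ia_i^\top$, where $\tau_i$ is the sum of the squared multipliers of $a_i$. The equality $\phi(B)=\phi(A)$ says that $D_A\big(A\,\mathrm{diag}(\tau_i-1)\big)=0$. Nondefectivity gives $\tau_i=1$ for all $i$.

So every $a_i$ occurs in $B$. Since $\|B\|_0\le|S|$, it occurs exactly once, with multiplier $\pm1$. ∎

### A.3 Proof of Lemma 7

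Put $\alpha=\eta/4$ and $\kappa_0=(1-\alpha)\kappa$. Replace $K$ by $HKH$, where $H$ is diagonal with entries in $(0,1]$ chosen to make every diagonal entry equal to $\kappa_0$. This preserves $0\preceq K\preceq I$ and the supports of kernel vectors. The off-diagonal entries are now at most $2\kappa_0N^{-\nu}$ in absolute value.

Fix an even integer $q\ge6/\nu$. Constants $C$ below depend only on $\alpha$ and $q$.

**1. A sequential process.** Order the indices uniformly at random, and give each an independent uniform label in $[0,1]$. We maintain a matrix $M$ on the unvisited indices, starting with $M=K$. Write
$$\Delta=M-\kappa_0I,\qquad \Phi=\sum_{x,y}\Delta_{xy}^q.$$
If $\Phi>(\alpha\kappa_0)^q$, the process *fails* and is frozen. Otherwise all $|\Delta_{xy}|\le\alpha\kappa_0$, and we visit the next index $z$. Its diagonal entry $\pi=M_{zz}$ satisfies
$$(1-\alpha)\kappa_0\le\pi\le(1+\alpha)\kappa_0\le1-\alpha^2.\tag{3}$$
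Accept $z$ if its label is at most $\pi$. Then remove $z$ and update
$$M_{xy}\leftarrow M_{xy}-\zeta M_{xz}M_{zy},\qquad
\zeta=\begin{cases}1/\pi,&z\text{ accepted},\\-1/(1-\pi),&z\text{ rejected}.\end{cases}$$
We run $\lfloor(1-\alpha)N\rfloor$ steps.

On acceptance, the new $M$ is a Schur complement of the old $M$. On rejection, the new $I-M$ is a Schur complement of the old $I-M$. In both cases $0\preceq M\preceq I$ is preserved.

**2. The accepted set supports no kernel vector.** Each column of $M$ is the restriction of a vector in $\mathrm{range}(K)$ that vanishes at all accepted indices. This follows by induction: updates take linear combinations of columns, and an acceptance update cancels the entry at $z$.

When $z$ is accepted, column $z$ thus gives a vector of $\mathrm{range}(K)$ that is nonzero at $z$ and zero at all earlier accepted indices. Hence $\mathrm{range}(K)$ projects onto the accepted coordinates. Its orthogonal complement $\ker K$ has no nonzero vector supported on them.

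**3. Failure is unlikely.** Condition on the past and on $z$. Then $\mathbb E\zeta=0$, and (3) gives
$$\mathbb E|\zeta|^s=\pi^{1-s}+(1-\pi)^{1-s}\le C\kappa_0^{1-s}\qquad(s=2,q).$$
We use the inequality $(u+v)^q\le u^q+qu^{q-1}v+C(u^{q-2}v^2+v^q)$. For $x,y\ne z$, including $x=y$, the updated entry $\Delta'_{xy}$ satisfies
$$\begin{aligned}
\mathbb E(\Delta'_{xy})^q-\Delta_{xy}^q
&\le C\kappa_0^{-1}\Delta_{xy}^{q-2}\Delta_{xz}^2\Delta_{zy}^2+C\kappa_0^{1-q}\Delta_{xz}^q\Delta_{zy}^q\\
&\le C\kappa_0^{-1}M_{xz}^2\big(\Delta_{xy}^q+\Delta_{zy}^q\big).
\end{aligned}$$
The second line uses $|\Delta_{xz}|\le\kappa_0$ and $u^{q-2}v^2\le u^q+v^q$.

Since $M^2\preceq M$, the squared entries in any row or column of $M$ sum to at most $2\kappa_0$. Summing the last bound over $x,y,z$ therefore gives at most $C\Phi$. The index $z$ is uniform among at least $\alpha N$ candidates, so
$$\mathbb E[\Phi'\mid\text{past}]\le(1+C/N)\Phi.$$
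The final value of $\Phi$ consequently has mean at most $CN^2(2\kappa_0N^{-\nu})^q$. By Markov's inequality, the process fails with probability at most $CN^{-4}$.

**4. Coupling.** Without failure, (3) shows that every visited index with label at most $(1-\alpha)\kappa_0$ is accepted. The first $\lfloor(1-\alpha)N\rfloor$ indices form a uniform subset that is independent of the labels. Except with exponentially small probability, it can be coupled to contain a Bernoulli subset of density $1-2\alpha$.

Outside an event of probability $N^{-3}$, the accepted set thus contains a Bernoulli subset of density $(1-2\alpha)(1-\alpha)^2\kappa\ge(1-\eta)\kappa$. We can couple $R$ inside that subset and apply Step 2. ∎

### A.4 Proof of Proposition 6 for small columns

Since $\theta^*\le\min\{1,1/(2\gamma)\}$ for all $\gamma$, the assumptions imply, for large $p$,
$$\theta\le1-\varepsilon,\qquad \theta m\le(1-\varepsilon)p/2,\qquad m\le p^2.\tag{4}$$
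It suffices to prove the proposition along a further subsequence of any given subsequence. We may therefore treat $k\le p^{1/20}$ here and $k>p^{1/20}$ in Appendix A.5.

**1. Properties of the pattern.** For a pair $P$ of rows and a column $i$, let $F(P,i)$ be the union of all $S_j$ with $j\ne i$ and $P\subseteq S_j$. With high probability:

- every column has $(1+o(1))k$ entries;
- every pair lies in at most $\lambda:=(1-\varepsilon/2)k/2$ columns;
- $|F(P,i)\cap S_i|\le4$ for all $P$ and $i$.

The first two properties follow from Chernoff bounds, because $m\theta^2\le(1-\varepsilon)k/2$ and $k\gg\log p$. They imply $|F(P,i)|\le k^2$. The set $F(P,i)$ is independent of $S_i$. A union bound thus gives probability at most $p^4(k^2\theta)^5\le p^{-1/4}$ that the first two properties hold and the third fails.

Deleting a row preserves all three properties. It remains to show that any pattern $S$ with these properties is nondefective.

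**2. Random phases.** Choose the entries $a_{li}$, $(l,i)\in S$, independently and uniformly on the complex unit circle. For $P=\{l,l'\}\subseteq S_i$, put $a_{Pi}=a_{li}a_{l'i}$, and let $\mathbf 1_P$ be the indicator vector of $P$. Write $U_{li}=a_{li}w_{li}$ with $w_i\in\mathbb C^{S_i}$. The equation $D_A(U)=0$ becomes
$$\sum_{i:\,P\subseteq S_i}a_{Pi}\,\mathbf 1_P^\top w_i=0\qquad\text{for every pair }P.\tag{5}$$

**3. Walks.** Let $t=\lceil16\varepsilon^{-1}\log p\rceil=o(k)$. We define walks $\omega=(i_0,P_1,i_1,\dots,P_s,i_s)$ recursively, starting from a single column. A pair $P\subseteq S_{i_s}$ is *allowed after* $\omega$ if it is contained in none of $F(P_1,i_s),\dots,F(P_s,i_s)$. We extend $\omega$ by an allowed pair $P_{s+1}$ and a column $i_{s+1}\ne i_s$ containing it.

At most $6s$ pairs are disallowed. The sum of $\mathbf 1_P\mathbf 1_P^\top$ over all pairs in $S_i$ is $(|S_i|-2)I+\mathbf 1\mathbf 1^\top$. Hence, for $s\le t$,
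$$Q_\omega:=\sum_{P\text{ allowed}}\mathbf 1_P\mathbf 1_P^\top\succeq(|S_{i_s}|-2-12t)I=(1-o(1))kI.$$
With $i=i_s$, equation (5) gives
$$w_i=-\sum_{P\text{ allowed}}\ \sum_{j\ne i,\ P\subseteq S_j}\overline{a_{Pi}}\,a_{Pj}\,Q_\omega^{-1}\mathbf 1_P\mathbf 1_P^\top w_j .$$
Iterating $t$ times yields $w=\Pi w$. The $(i,j)$ block of $\Pi$ is $(-1)^t\sum_\omega\chi_\omega C_\omega$, summed over walks of length $t$ from $i$ to $j$. Here
$$\chi_\omega=\prod_{s=1}^t\overline{a_{P_si_{s-1}}}\,a_{P_si_s},$$
and $C_\omega$ is the ordered product of the matrices $Q^{-1}\mathbf 1_P\mathbf 1_P^\top$ along the walk. The matrix $C_\omega$ does not depend on the phases.

**4. Orthogonality.** The column $i_{s+1}$ contains none of $P_1,\dots,P_s$, since otherwise $P_{s+1}$ would be disallowed. In particular, the columns of a walk are distinct. Also $P_{s+1}\ne P_s$, because $P_s\subseteq S_{i_{s-1}}\subseteq F(P_s,i_s)$. So every visited column contributes a nontrivial factor to the monomial $\chi_\omega$, and $\chi_\omega$ determines the set of visited columns.

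Given $i_0$, the monomial determines the whole walk. The factor in column $i_0$ reveals $P_1$. The column $i_1$ is the only remaining visited column containing $P_1$. Its factor then reveals $P_2$, and so on. The $\chi_\omega$ with a common starting column are therefore distinct characters of the torus, and
$$\mathbb E\|\Pi\|_F^2=\sum_\omega\|C_\omega\|_F^2.$$

**5. Contraction.** Summing over the one-step extensions of a walk $\omega$ gives
$$\sum_{P,j}\|C_\omega Q_\omega^{-1}\mathbf 1_P\mathbf 1_P^\top\|_F^2
\le2\lambda\,\mathrm{tr}(C_\omega Q_\omega^{-1}C_\omega^\top)\le(1-\varepsilon/4)\|C_\omega\|_F^2 .$$
Thus $\mathbb E\|\Pi\|_F^2\le|S|(1-\varepsilon/4)^t\le p^3p^{-4}<1$. For some choice of phases we have $\|\Pi\|_F<1$, and then $w=\Pi w$ forces $w=0$. ∎

### A.5 Proof of Proposition 6 for large columns

Now let $k>p^{1/20}$. If $m<\varepsilon p$, append independent random columns until $m=\lceil\varepsilon p\rceil$. The hypothesis persists with $\varepsilon/3$ in place of $\varepsilon$, and deleting the added columns preserves nondefectivity. After renaming $\varepsilon$ and passing to a subsequence, we may assume $\gamma\to\gamma_0\in(0,\infty]$.

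We use three published results.

- **Signings** (Marcus, Spielman, and Srivastava, 2015). Every finite graph has a signing whose largest adjacency eigenvalue is at most the spectral radius of its universal cover. In particular, a bipartite graph with maximum degrees $d_1,d_2$ on its two sides has a signed biadjacency matrix of norm at most $\sqrt{d_1}+\sqrt{d_2}$.
- **Marchenko–Pastur law** (Bai and Silverstein, 2010, Section 3.1, after rescaling). For $\gamma_0<\infty$, there is a law on $[0,(1+\sqrt{\gamma_0})^2]$ with mass $(1-\gamma_0)_+$ at zero and the following moments. Its $s$th moment $\mu_s$ is the sum of $\gamma_0^{\,j}$ over Dyck paths of length $2s$, where $j$ counts the up-steps from even height.
- **Harris's inequality** (Harris, 1960). Under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing event.

**1. Parameters.** If $\gamma_0=\infty$, set $d=p^{1/200}$.

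If $\gamma_0<\infty$, let $\xi,\xi'$ be independent with the law above. Set
$$\Lambda=2(2+\sqrt{\gamma_0})^2,\qquad h(u)=1-(1-u/\Lambda)^r.$$
As $r\to\infty$,
$$\frac{\mathbb Eh(\xi+\xi')}{2\gamma_0}\longrightarrow\frac{1-(1-\gamma_0)_+^2}{2\gamma_0}=\theta^*(\gamma_0).\tag{6}$$
Fix $r$ so that the left side is at least $(1-\varepsilon/4)\theta^*(\gamma_0)$. Set $g=4r+10$ and $d=p^{1/(8g)}$.

**2. A thin subgraph.** For a pattern $G$, write $u\sim v$ if the rows $u,v$ are equal or share a column of $G$. Call $G$ a *skeleton* if it satisfies the following conditions.

- Its column degrees are $(1\pm d^{-1/4})d$, its row degrees are at most $(1+d^{-1/4})\gamma d$, and it has no 4-cycle.
- If $\gamma_0=\infty$: for each $(l,i)\notin G$, at most $200$ rows $v\in G_i$ satisfy $v\sim l$.
- If $\gamma_0<\infty$: its row degrees are at least $(1-d^{-1/4})\gamma d$, and it has no cycle of length at most $g$.

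We claim that $S$ contains a skeleton with high probability. Thin $S$ to a Bernoulli pattern $G^0$ of density $d/p$. By Chernoff bounds, with high probability all degrees of $G^0$ are within a factor $1\pm d^{-1/3}$ of their means.

Suppose $\gamma_0=\infty$. By (4), $\gamma\le p^{19/20}$. Let $\Gamma_i$ be the graph joining distinct rows that share a column of $G^0$ other than $i$. It is independent of $G^0_i$, and its maximum degree is at most $4\gamma d^2$ on the degree event. Given any such $\Gamma_i$:

- a fixed row has $200$ neighbors in $G_i^0$ with probability at most $(4\gamma d^3/p)^{200}$;
- $G_i^0$ contains $200$ disjoint edges of $\Gamma_i$ with probability at most $(2\gamma d^4/p)^{200}$.

Both bounds are $O(p^{-6})$, so with high probability neither event occurs anywhere. The graph induced by $\Gamma_i$ on $G^0_i$ then has $O(1)$ nonisolated vertices. Deleting these entries from each column leaves a skeleton.

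Suppose $\gamma_0<\infty$. Two cycles of length at most $g$ through a common vertex give a subgraph with $v\le2g$ vertices and $v+1$ edges. The expected number of such subgraphs is $O(d^{2g+1}/p)=o(1)$. With high probability, deleting all edges of short cycles therefore lowers each degree by at most two and leaves a skeleton.

**3. Reduction to the coordinates outside the skeleton.** Fix a skeleton and delete one row from it. Call the result $G$. It retains the skeleton properties with degree errors $1+o(1)$. All estimates below are uniform over these choices.

Choose $A$ with entries $\pm d^{-1/2}$ on $G$ and zero elsewhere, so that $M=AA^\top$ satisfies
$$\|M\|\le(1+o(1))(1+\sqrt\gamma)^2.$$
Define $J(U)=(UA^\top+AU^\top)/\sqrt2$, as a map into the symmetric matrices with the Frobenius inner product. Then $\mathcal L:=JJ^*$ is the map $\Omega\mapsto M\Omega+\Omega M$. Let $\mathcal P$ be the orthogonal projection that keeps the entries $(u,v)$ with $u\sim v$, and put $J'=(I-\mathcal P)J$.

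Let $R$ be a set of coordinates disjoint from $G$. We claim that
$$J'\text{ is injective on }\mathbb R^R\quad\Longrightarrow\quad D_A\text{ is injective on }\mathbb C^{G\cup R}.\tag{7}$$
Since $A$ is real, it suffices to consider real $U$. If $D_A(U)=0$, then $J'U=0$. The map $J'$ vanishes on $\mathbb R^G$, so $U$ is supported on $G$. There are no 4-cycles, so distinct $u,v\in G_i$ satisfy
$$U_{ui}/a_{ui}+U_{vi}/a_{vi}=0.$$
As $|G_i|\ge3$, these equations force $U=0$. This proves (7).

Let $E_x$ be the matrix unit at a coordinate $x$. For $x=(l,i)$ and $y=(l',i')$, direct expansion gives
$$\langle JE_x,\mathcal L^sJE_y\rangle=\sum_{t=0}^s\binom st\Big[(M^t)_{ll'}(A^\top M^{s-t}A)_{ii'}+(M^tA)_{li'}(M^{s-t}A)_{l'i}\Big].\tag{8}$$

In the next two steps we construct a matrix $K$ with $0\preceq K\preceq I$ and $\ker J'\subseteq\ker K$, such that
$$K_{xx}\ge(1-\varepsilon/2)\theta^*,\qquad K_{xy}=O(\theta^*d^{-1/2})\qquad(x,y\notin G,\ x\ne y).\tag{9}$$

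**4. The case $\gamma_0=\infty$.** Choose $\Lambda=(2+o(1))\gamma$ with $\Lambda\ge2\|M\|\ge\|J'\|^2$, and set $K=J'^*J'/\Lambda$.

For $x\notin G$, the skeleton property gives $\|\mathcal PJE_x\|^2\le200/d$. Two columns of $G$ share at most one row. So (8) with $s=0$ equals $1+o(1)$ for $x=y$ and is $O(1/d)$ otherwise. Since $\theta^*=1/(2\gamma)$, we obtain (9).

**5. The case $\gamma_0<\infty$.** Set $K=h(J'^*J')$. The spectrum of $J'^*J'$ lies in $[0,\Lambda]$, so $0\preceq K\preceq I$. Also $\ker J'\subseteq\ker K$, because $h(0)=0$.

*Entries of powers.* Let $\mathsf A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Balls of radius $2r+4$ in $G$ are trees. A walk of length $s\le2r$ from $u$ to $v$ has $(s-\mathrm{dist}(u,v))/2$ steps away from $v$. Each has $O(d)$ choices, and the other steps are forced. Therefore
$$(\mathsf A^s)_{uv}=O\big(d^{-\mathrm{dist}(u,v)/2}\big),\tag{10}$$
and the entry is zero if $\mathrm{dist}(u,v)>s$.

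Signs cancel along closed walks in a tree. Counting these walks by their Dyck paths gives $(M^t)_{ll}=\mu_t+o(1)$. The same count shows that $(A^\top M^tA)_{ii}$ has a limit independent of $i$. Comparing traces identifies that limit as $\mu_{t+1}/\gamma_0$.

For $s<r$, expression (8) is thus $O(1/d)$ when $x\ne y$. When $x=y$, it tends to
$$\gamma_0^{-1}\,\mathbb E\big[\xi'(\xi+\xi')^s\big]=(2\gamma_0)^{-1}\,\mathbb E(\xi+\xi')^{s+1}.$$
By (6), the matrix $h(J^*J)$ has diagonal entries at least $(1-\varepsilon/4-o(1))\theta^*$ and off-diagonal entries $O(1/d)$.

*Replacing $J$ by $J'$.* Fix $x=(l,i)\notin G$, and put $z_s=\mathcal L^sJE_x$ for $s<r$. This is a bounded linear combination of matrices $ff'^\top$ and their transposes, where $f=M^te_l$ and $f'=M^{s-t}a_i$ have bounded norm. We claim that
$$\sum_{u\sim v}f_u^2\,(f'_v)^2=O(1/d).\tag{11}$$

The rows $u\in G_i$ differ from $l$. By (10), their total weight $\sum f_u^2$ is $O(d\cdot d^{-2})$, so they contribute $O(1/d)$.

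Now let $u\notin G_i$, and put $\rho=\mathrm{dist}(u,i)\ge3$. If $\rho>2r+2$, then $u$ contributes nothing. Otherwise the rows $v\sim u$ consist of one row at distance $\rho-2$ from $i$, $O(d)$ rows at distance $\rho$, and $O(d^2)$ rows at distance $\rho+2$. By (10), $\sum_{v\sim u}(f'_v)^2=O(1/d)$. Summing against $f_u^2$ proves (11).

Hence $\|\mathcal Pz_s\|=O(d^{-1/2})$. Put $z'_s=(J'J'^*)^sJ'E_x$. Then $z'_0-z_0=-\mathcal Pz_0$, and
$$z'_{s+1}-z_{s+1}=(I-\mathcal P)\mathcal L(z'_s-z_s)-\mathcal Pz_{s+1}.$$
By induction, $\|z'_s-z_s\|=O(d^{-1/2})$ for $s<r$. On coordinates outside $G$, the entries of $h(J'^*J')$ and $h(J^*J)$ therefore differ by $O(d^{-1/2})$. This proves (9).

**6. Exposing the remaining pattern.** Fix a skeleton and condition on its being contained in $S$. The other entries of $S$ remain independent with density $\theta$.

For each deleted row, apply Lemma 7 to the principal submatrix of $K$ outside $G$, with $\kappa=(1-\varepsilon/2)\theta^*$ and $\eta=\varepsilon/2$. Its size satisfies $p\le N\le p^3$, and $d$ is a fixed power of $p$. So (9) supplies a fixed $\nu>0$. By (7) and a union bound, the conditional probability that one of the $p$ chosen differentials is not injective on the corresponding $\mathbb C^{S-l}$ is at most $p^{-2}$. This bad event is increasing in $S$, because the matrices $A$ depend only on the skeleton and the deleted row.

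Finally, order all skeletons, and select the first one contained in $S$. Given that a particular skeleton is contained in $S$, the event that no earlier one is contained is decreasing. By Harris's inequality, the bound $p^{-2}$ survives this further conditioning. Step 2 shows that some skeleton is present with high probability. ∎

### A.6 Proof of Theorem 5

**Part (a).** By Theorem 4 and Proposition 6, it remains to show that $S$ is separated.

By (4) and Chernoff bounds, with high probability every column has at least three entries, and $|\mathrm{pa}(l)\cup\mathrm{pa}(l')|\le(1-\varepsilon/2)p$ for all $l,l'$.

Fix a set of $s$ columns with $2\le s\le(1-\varepsilon/2)p$. Since $\min\{\theta,1-\theta\}\ge\varepsilon\theta$, a given row is not split with probability
$$\theta^s+(1-\theta)^s\le(1-\varepsilon\theta)^{s-1}\le e^{-\varepsilon\theta s/2}.$$
If at most $s+1$ rows are split, then some $p-s-1\ge\varepsilon p/3$ rows are all unsplit. A union bound over the columns and rows gives total probability at most
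$$\sum_{s\ge2}m^sp^{s+1}e^{-\varepsilon^2ks/6}\le\sum_{s\ge2}\big(p^4e^{-\varepsilon^2k/6}\big)^s=o(1).$$

**Part (b).** Put $r=\min\{p,m\}$. The symmetric matrices of rank at most $r$ form a variety of dimension
$$pr-\binom r2=\theta^*pm+\frac r2=(1+o(1))\theta^*pm.$$
With high probability, $|S|$ exceeds this number. The differential of $A\mapsto AA^\top$ on $\mathbb R^S$ then has rank less than $|S|$ everywhere. Near a generic $A$ its rank is maximal, hence constant. By the constant rank theorem, the fiber through $A$ contains a curve, and points of this curve near $A$ have support exactly $S$. ∎

### A.7 Proof of Corollary 8

Our candidates are special cases of the graphs of Khorasani et al. (2026). Their Appendix A proves two facts. First, $\delta_n(T)$ converges almost surely, and its limit is positive unless $\Sigma$ lies in the Euclidean closure of the covariance family of $T$. Second, $n\delta_n(S)=O_p(1)$ when the family of $S$ contains $\Sigma$.

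There are finitely many candidates. Since $\lambda_n=o(n)$, those whose closure misses $\Sigma$ score worse than $S$ with probability tending to one. Since $\lambda_n\to\infty$, so do those with $|T|>|S|$.

Any remaining candidate has $\phi(A)\in V(T)$ and $|T|\le|S|$. Proposition 2(b) supplies $B\in\mathbb C^T$ with $\phi(B)=\phi(A)$. Discard the columns of $B$ with fewer than two nonzero entries. By identifiability, what remains is $A$ up to column order and signs. These columns already use $|S|\ge|T|$ entries of $T$. Hence $T$ equals $S$ up to column order. ∎

## B Related work

**ICA with Gaussian sources.** The closest result is that of Abrahamsen and Rigollet (2018). Their density condition corresponds to $m=O(p^2/k^2)$. Theorem 5 gains a factor of order $k$ and determines the constant, although their guarantee is algorithmic and ours is not. Ng et al. (2023) also compare the covariance constraints of competing sparse supports. They require a nonsingular matrix that can be permuted to triangular form. This excludes overcomplete models and, with high probability, the square patterns studied here.

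**Factor analysis.** Anderson and Rubin (1956) and Bekker and ten Berge (1997) separate a low-rank matrix from diagonal noise, which requires $m<p$ and leaves the rotation undetermined. For a given support, Drton et al. (2025) bound the dimension of the model, and Sturma et al. (2025) give sufficient conditions for recovering the loadings. Theorems 4 and 5 also rule out competitors with other supports and other numbers of factors.

**Equivalence of covariance models.** Ghassami et al. (2020) and Khorasani et al. (2026) prove consistency up to quasi-equivalence. Proposition 2(b) and the statistical part of Corollary 8 follow the latter paper. Its penalty counts both edges and latent variables, and it shows that structural minimality can then fail. We count edges alone, so the needed minimality follows from nondefectivity.

**Origins of the tools.** Tangent-space criteria for uniqueness are familiar from tensor decomposition (Chiantini and Ottaviani, 2012). In rigidity theory, Tanigawa (2015) derives global rigidity from rigidity after vertex deletion, and Gortler, Theran, and Thurston (2019) recover an unknown graph from its measurement variety. Counting cancellations among sparse vectors appears in Spielman, Wang, and Wright (2012). Appendix A.4 is in the spirit of the self-avoiding walk expansion of Massoulié (2014).

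The updates in Lemma 7 are the conditioning rules for determinantal measures (Lyons, 2003). Tropp (2008) gives general conditioning bounds for random subsets of incoherent frames, with a logarithmic loss in the subset size. Haikin, Zamir, and Gavish (2017) and Kunisky (2023) study the sharp spectral behavior of such subsets. Lemma 7 asserts only linear independence, but it needs only polynomially small coherence and loses no constant factor.
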